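# A tight exponent for Policy Iteration with best switches and many actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) solves a Markov Decision Process (MDP) with $n$ states and $k$ actions per state by repeatedly switching to improving actions. When every improvable state is switched, to an arbitrary improving action, Hollanders, Gerencsér, Delvenne and Jungers bound the number of steps by $\big(\frac{k}{k-1}+o(1)\big)\frac{k^n}{n}$ for fixed $k$. We ask how far this bound drops when each step selects the switches that give the best next policy. For all $n\ge 8$ and $k\ge 12$, we construct a discounted MDP, with a discount factor depending on $n$ and $k$, on which this rule needs at least $\lfloor (k-4)/8\rfloor^{\lfloor n/2\rfloor-1}$ steps. A counting argument gives the upper bound $(k(2+\ln k))^{n/2}$, so the worst case is $k^{(1/2+o(1))n}$ when $n$ and $k$ both tend to infinity. The exponent is the same if the step also chooses which states to switch, as in Schewe's rule. In contrast, on any discounted MDP without ties between neighboring policies, some run that switches all improvable states at each step ends within $(O(n\log 2n))^n$ steps, whatever $k$ is.

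## 1 Introduction

A Markov Decision Process (MDP) describes a system with $n$ states, in each of which a controller picks one of $k$ actions. The action yields a reward and determines the distribution of the next state. A policy fixes one action per state, and the goal is to find a policy of maximal long-term reward [Put94]. Policy Iteration (PI) does this by evaluating the current policy, switching some states to improving actions, and repeating. It is called *greedy* when it switches every state that has an improving action.

Mansour and Singh [MS99] proved that Greedy PI takes $O(k^n/n)$ steps. Hollanders, Gerencsér, Delvenne and Jungers [HGDJ14] lowered the leading constant to $\frac{k}{k-1}$ and showed that it is optimal for a combinatorial relaxation. Both proofs count the policies with few improvable states, and observe that a step from any other policy jumps over a number of policies linear in $n$. Neither proof assumes anything about *which* improving actions are selected. For $k>2$, a good selection is therefore an obvious place to look for a better bound. The most that can be asked of a single step is that it reach the best available policy. For games, Schewe [Sch08] proposed such a rule, which optimizes over all sets of improving switches.

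Known lower bounds do not say how much this rule gains on MDPs. Friedmann [Fri11] proved that Schewe's rule takes exponentially many steps on two-player games. For MDPs, exponential bounds are known for Howard's rule, which selects actions of largest advantage [Fea10, HDJ12]. Zhong and Ye [ZY26] recently obtained one for deterministic MDPs with two actions. None of these bounds has a base that grows with $k$. Ashutosh et al. [ACD+20] obtained $\Omega(k^{n/2})$ steps, but for a rule that switches one state at a time and is designed to be slow.

In Section 4 we prove our main result: for $n\ge8$ and $k\ge12$, there are MDPs on which Greedy PI takes $(\Omega(k))^{\lfloor n/2\rfloor-1}$ steps although each step is the best greedy step available. A bound of the same form holds for Schewe's rule. The examples are discounted MDPs whose discount factor depends on $n$ and $k$, and we build them from the *schedules* of Section 3. In Section 5 we show that counting and jumping give the upper bound $(k(2+\ln k))^{n/2}$ for both rules. For large $k$, best switches thus halve the exponent of the bound of [HGDJ14] and can do no more. This time the limit is attained by actual MDPs rather than by a relaxation. In Section 6 we show that, in the absence of ties, the shortest greedy run has a length bounded independently of $k$.

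Our construction uses several earlier ideas. Hiding a large gain behind a cycle, and postponing it with a stream of small distractions, comes from Friedmann [Fri11]. Fearnley [Fea10] implemented this in MDPs with small transition probabilities. A second copy of a counter appears in [ACD+20] and [ZY26]. The additional difficulty here is economy. To reach the exponent $n/2$, we can spend only two states on each digit of a counter in base $\Omega(k)$, and these states must also provide the distractions, the copies and the resets.

## 2 Problem statement

**Definition 1 (MDP).** Each state $s$ and action $a$ have a reward $r(s,a)$ and a transition distribution $P(\cdot\mid s,a)$. There is a discount factor $\gamma\in(0,1)$. For $u\in\mathbb R^n$, put
$$Q_{s,a}(u)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,u(s'),\qquad g_{s,a}(u)=Q_{s,a}(u)-u(s).$$
The *value* $v^\pi$ of a policy $\pi$ is the unique $u$ with $g_{s,\pi(s)}(u)=0$ for all $s$. The *advantage* of $(s,a)$ at $\pi$ is $g_{s,a}(v^\pi)$. We write $\pi'\succeq\pi$ if $v^{\pi'}\ge v^\pi$ in every state, and $\pi'\succ\pi$ if moreover $v^{\pi'}\ne v^\pi$.

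**Proposition 1 (standard, see [Put94]).** *If all actions of $\pi'$ have nonnegative advantage at $\pi$, then $\pi'\succeq\pi$, strictly if one advantage is positive. If all have nonpositive advantage, then $\pi'\preceq\pi$, strictly if one is negative.*

*Proof.* We have $v^{\pi'}-v^\pi=\sum_{e\ge0}(\gamma P^{\pi'})^e\big(g_{s,\pi'(s)}(v^\pi)\big)_s$, where $P^{\pi'}$ is the transition matrix of $\pi'$. ∎

**Definition 2 (Successors).** An action is *improving* at $\pi$ if its advantage is positive, and a state is *improvable* if it has an improving action. A *successor* of $\pi$ is obtained by switching a nonempty set of states to improving actions. It is *greedy* if every improvable state is switched. A *PI-sequence* is a sequence in which each policy is a greedy successor of the previous one.

By Proposition 1, these notions agree with those of [HGDJ14]. We call an MDP *nondegenerate* if $g_{s,a}(v^\pi)\neq0$ whenever $a\ne\pi(s)$. Equivalently, policies that differ in a single state never have the same value.

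Restricting the action set of each state gives a *sub-MDP*. The greedy successors of a non-optimal policy $\pi$ are the policies of a sub-MDP, and so are all successors together with $\pi$. Every MDP has an optimal policy, so the following rules are well defined.

**Definition 3 (Best switches).** *Best-Greedy PI* moves to a greedy successor that dominates all greedy successors. *Best-Switch PI* moves to a successor that dominates all successors.

Best-Switch PI is Schewe's rule, up to the treatment of actions of zero advantage. A step of either rule amounts to solving a sub-MDP. We count only the steps, since we want to measure what can be gained by choosing them well.

**Problem 1.** Find the largest possible number of steps of Best-Greedy PI and of Best-Switch PI.

## 3 A reduction of the problem

We first describe a device that is easier to program than an MDP. It has $\nu$ *registers*, and register $j$ carries a real variable $y_j$. Each register has a finite set of *instructions*. An instruction $c$ has an affine function $\theta_c(y)$ of $y\in\mathbb R^\nu$ and a positive integer *rank* $\rho(c)$. Instructions of the same register have distinct ranks. We require weights $w_1,\dots,w_\nu>0$ such that
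$$\sum_{l=1}^{\nu}\frac{w_j}{w_l}\left|\frac{\partial\theta_c}{\partial y_l}\right|\le\frac1{8\nu}\qquad\text{for every instruction $c$ of every register $j$.}\tag{1}$$

Each register also has a word of instructions $a_j(-1),a_j(0),\dots,a_j(N-1)$. At a time $0\le t<N$ we use the following terms.

- Register $j$ *holds* the *stale* instruction $a_j(t-1)$ and the *fresh* instruction $a_j(t)$. It is *resting* if they are equal and *moving* otherwise.
- The held instruction of smaller rank is *dominant*. In a resting register, the only held instruction is dominant.
- An instruction of register $j$ is *available* if it equals $a_j(t')$ for some $t'\equiv t \pmod 2$.
- $h_j$ is the largest rank held by register $j$, $\ell$ is the minimum of $h_j$ over the moving registers, and $H_j=\max(h_j,\ell)$.
- $Y\in\mathbb R^\nu$ solves $Y_j=\theta_{c_j}(Y)$ for all $j$, where $c_j$ is the dominant instruction of register $j$.

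The vector $Y$ exists and is unique, because (1) gives a contraction in the norm $\max_j w_j|y_j|$.

**Definition 4 (Schedule).** These data form a *schedule* of length $N$ if the following conditions hold at every time $0\le t<N$ and for every register $j$.

- **(S1)** Some register is moving. If $j$ is moving, then $\theta_{a_j(t)}(Y)>\theta_{a_j(t-1)}(Y)$.
- **(S2)** Every available instruction $c$ of $j$ that is not held and has $\rho(c)\le H_j$ satisfies $\theta_c(Y)<Y_j$.
- **(S3)** If $j$ is moving and its stale instruction is both dominant and available, then $h_j=\ell$.
- **(S4)** If $t<N-1$, the next entry $c=a_j(t+1)$ satisfies $c=a_j(t-1)$, or $\rho(c)>H_j$, or $\theta_c(Y)>Y_j$.

The *width* is the largest number of instructions available to one register at one time.

Each register will become two states, which take turns at being optimized. Moving registers create a small signal whose sign alternates in time. This signal keeps the resting registers from adopting instructions of high rank, however profitable those may be.

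**Proposition 2.** *Given a schedule, there is a discounted MDP with states $(j,p)$, $1\le j\le\nu$, $p\in\{0,1\}$, with the following properties. All transition probabilities are positive, and the actions of $(j,p)$ are the instructions $a_j(t)$ with $t\equiv p\pmod 2$. Call $(j,p)$ fresh at time $t$ if $p\equiv t\pmod 2$, and stale otherwise. Let $\pi_t$ use $a_j(t)$ in the fresh state and $a_j(t-1)$ in the stale state of each register $j$. Then:*

1. *in a fresh state, every action other than that of $\pi_t$ has negative advantage at $\pi_t$;*
2. *$\pi_{t+1}$ differs from $\pi_t$ only in stale states, and only by actions that are improving at $\pi_t$;*
3. *$v^{\pi_t}(1,0)-v^{\pi_t}(1,1)$ is nonzero and has the sign $(-1)^t$.*

*Proof.* We define the MDP, estimate the values of $\pi_t$, and then read off the advantages.

**The MDP.** For $u\in\mathbb R^{2\nu}$, let $\bar u$ be the mean of all entries and let $V_j=\frac12(u(j,0)+u(j,1))$. We use the linear coordinates
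$$y_j=\frac{V_j-\bar u/2}{w_j},\qquad d_j=\frac{u(j,0)-u(j,1)}{2w_j}.$$
Put $\sigma=\mu\sum_l d_l$ and $\varepsilon_c=\varepsilon^{3^{\rho(c)}}$, for small $\mu,\varepsilon>0$. To action $c$ of state $s=(j,p)$, assign the affine function
$$Q^0_{s,c}(u)=(1-\varepsilon_c)V_j+\varepsilon_c\Big(\frac{\bar u}{2}+w_j\big(\theta_c(y)+(-1)^p\sigma\big)\Big).$$

As a linear form in $u$, $w_ly_l$ has coefficients of total absolute value at most $3/2$. By (1), we can fix $\mu$ so that the coefficients of $w_j(\theta_c(y)\pm\sigma)$ always have total absolute value below $\frac1{4\nu}$. Each coefficient of $\bar u/2$ equals $\frac1{4\nu}$. Hence the coefficients of $Q^0_{s,c}$ are positive and sum to $1-\delta_{s,c}$ for some $\delta_{s,c}>0$.

Let $\delta$ be the least $\delta_{s,c}$, and set
$$Q_{s,c}(u)=u(s)+\frac{\delta}{\delta_{s,c}}\big(Q^0_{s,c}(u)-u(s)\big).$$
These functions have positive coefficients that sum to $1-\delta$. They therefore define an MDP with $\gamma=1-\delta$, whose rewards are their constant terms. Since $u(j,p)=V_j+(-1)^pw_jd_j$, the function $g_{s,c}$ is a positive multiple of
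$$\varepsilon_c\big(\theta_c(y)-y_j+(-1)^p\sigma\big)-(-1)^pd_j .$$

**The values.** Fix $t$ and take $u=v^{\pi_t}$. Write $\Delta_j=(-1)^td_j$ and $\lambda=\mu\sum_l\Delta_l$. Up to positive factors, the advantages of $c$ in the fresh and in the stale state of register $j$ are, respectively,
$$G^+_c=\varepsilon_c(\theta_c(y)-y_j+\lambda)-\Delta_j,\qquad G^-_c=\varepsilon_c(\theta_c(y)-y_j-\lambda)+\Delta_j .$$
Let $a=a_j(t-1)$, $b=a_j(t)$ and $\eta_j=\varepsilon_a\varepsilon_b/(\varepsilon_a+\varepsilon_b)$. The equations $G^-_a=G^+_b=0$ are equivalent to
$$y_j=\frac{\varepsilon_a\theta_a(y)+\varepsilon_b\theta_b(y)+(\varepsilon_b-\varepsilon_a)\lambda}{\varepsilon_a+\varepsilon_b},\qquad \Delta_j=\eta_j\big(\theta_b(y)-\theta_a(y)+2\lambda\big).\tag{2}$$

Let $\varepsilon\to0$ with everything else fixed. The linear system (2) in $(y,\Delta)$ converges to a system whose unique solution is $(Y,0)$. So $y\to Y$ and $\lambda\to0$.

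We have $\eta_j=\Theta(\varepsilon^{3^{h_j}})$. The difference $\theta_b(y)-\theta_a(y)$ is zero in a resting register, and by (S1) it has a positive limit in a moving one. Summing the second equation of (2) over $j$ gives
$$\Big(1-2\mu\sum_j\eta_j\Big)\lambda=\mu\sum_{j\text{ moving}}\eta_j\big(\theta_{a_j(t)}(y)-\theta_{a_j(t-1)}(y)\big).$$
Thus $\lambda$ and all $\Delta_j$ are positive for small $\varepsilon$, and
$$\lambda=\Theta(\varepsilon^{3^\ell}),\qquad \Delta_j=\begin{cases}\Theta(\varepsilon^{3^{h_j}})&\text{if $j$ is moving,}\\ \Theta(\varepsilon^{3^{h_j}+3^\ell})&\text{if $j$ is resting.}\end{cases}\tag{3}$$
Positivity of $\Delta_1$ is claim 3. Since $3^{H_j+1}>3^{h_j}+3^\ell$, we also obtain
$$\varepsilon_c=o(\Delta_j)\quad\text{whenever }\rho(c)>H_j.\tag{4}$$

**The advantages.** Let $c\ne b$ be an action of the fresh state. If $\rho(c)>H_j$, then $G^+_c<0$ by (4). If $\rho(c)\le H_j$ and $c\ne a$, then $G_c^+<0$ by (S2).

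If $c=a$, then $j$ is moving, and $G^-_a=0$ gives $G^+_a=2(\varepsilon_a\lambda-\Delta_j)$. By (S3), either $\rho(a)=h_j$ or $h_j=\ell$. In both cases (3) gives $\varepsilon_a\lambda=o(\Delta_j)$, so $G^+_a<0$. This proves claim 1.

Finally, $\pi_{t+1}$ replaces $a$ by $c=a_j(t+1)$ in the stale state. If $c\ne a$, then (S4) gives $\rho(c)>H_j$ or $\theta_c(Y)>Y_j$. Either implies $G^-_c>0$, which proves claim 2. There are finitely many inequalities, so one small $\varepsilon$ serves for all $t$. ∎

**Proposition 3.** *Suppose that there is a schedule with $\nu$ registers, length $N$ and width $W$. Then there are discounted MDPs with $2\nu$ states on which:*

- *(a) Best-Switch PI takes at least $N-1$ steps, with at most $W$ actions per state;*
- *(b) Best-Greedy PI takes at least $N-1$ steps, with at most $2W$ actions per state.*

*These steps are uniquely determined, and they survive any sufficiently small change of the rewards.*

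*Proof.* (a) Take the MDP of Proposition 2. By claims 2 and 3, $\pi_{t+1}$ is a successor of $\pi_t$. By claim 1, every successor of $\pi_t$ agrees with $\pi_{t+1}$ on the states that are fresh at time $t$. The remaining states are fresh at time $t+1$, so their other actions have negative advantage at $\pi_{t+1}$. By Proposition 1, $\pi_{t+1}$ strictly dominates every other successor.

(b) The steps in (a) leave some improvable states unswitched. We give these states a harmless switch to make. Let $D(u)=u(1,0)-u(1,1)$. Replace every action by two *copies*, of signs $+$ and $-$, with functions $Q_{s,c}\pm\zeta D$. For small $\zeta>0$ this is again an MDP, because the coefficients of $Q_{s,c}$ are positive and those of $D$ sum to zero.

Define $\tilde\pi_t$ by using the copy of $\pi_t(s)$ of sign $(-1)^t$ if $t\geq1$ and $\pi_t(s)\ne\pi_{t-1}(s)$, and the copy of sign $-(-1)^t$ otherwise. As $\zeta\to0$, the value of $\tilde\pi_t$ tends to that of $\pi_t$. For small $\zeta$, two facts follow.

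- An action with nonzero advantage at $\pi_t$ passes the sign of that advantage to both of its copies at $\tilde\pi_t$.
- By claim 3, the unused copy of $\pi_t(s)$ has positive advantage if its sign is $(-1)^t$, and negative advantage otherwise.

Consider a state $s$ in the step from $t$ to $t+1$. There are three cases.

1. *The action $\pi_t(s)$ changes in this step.* Then $\tilde\pi_{t+1}(s)$ is improving at $\tilde\pi_t$. At time $t+1$ the state is fresh and uses sign $(-1)^{t+1}$, so all its other actions have negative advantage.
2. *It changed in the previous step.* Then $s$ is fresh at time $t$ and uses sign $(-1)^t$. It is not improvable, and indeed $\tilde\pi_{t+1}(s)=\tilde\pi_t(s)$.
3. *It changes in neither step.* Then $\tilde\pi_{t+1}(s)$ is the unused copy, which is improving, so no greedy successor keeps the old copy. If $s$ is fresh at time $t$, there is no other improving action. If $s$ is stale at time $t$, the copies of all actions other than $\pi_t(s)$ have negative advantage at time $t+1$.

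Hence $\tilde\pi_{t+1}$ is a greedy successor of $\tilde\pi_t$. Moreover, wherever another greedy successor differs from $\tilde\pi_{t+1}$, its action has negative advantage at $\tilde\pi_{t+1}$. So $\tilde\pi_{t+1}$ is the unique best greedy successor.

Both arguments use finitely many strict inequalities, which persist under small changes of the rewards. ∎

## 4 Main result: a lower bound for PI with best switches

**Theorem 1.** *Let $n\ge8$ and $m=\lfloor n/2\rfloor-1$. There are nondegenerate discounted MDPs with $n$ states, $k$ actions per state and a discount factor depending on $n$ and $k$, on which, from a suitable initial policy:*

- *(a) Best-Switch PI takes at least $\lfloor (k-2)/4\rfloor^{m}$ steps, for every $k\ge6$;*
- *(b) Best-Greedy PI takes at least $\lfloor (k-4)/8\rfloor^{m}$ steps, for every $k\ge12$.*

*Proof.* For $m\ge3$ and $q\ge1$, we build a schedule with $m+1$ registers, width at most $4q+2$ and length at least $2q^m$.

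Registers $1,\dots,m$ are the digits of a counter, and register $1$ is the most significant. To advance digit $i$, we borrow register $i+2$, which first records the new value of the digit. Until digit $i$ catches up, the discrepancy produces a signal that resets digit $i+1$. The borrowed register is reset in its turn when digit $i+1$ advances. This reuse is why one extra register suffices.

**Instructions.** Let $K=6q$, and let $M$ be large. In this proof, $o(1)$ and $O(1)$ refer to $M\to\infty$ with $m$ and $q$ fixed. Define the *signals*
$$z_i=y_{i+2}/M\quad(1\le i\le m-2),\qquad z_{m-1}=y_{m+1}-y_{m-1}.$$
There are three kinds of instructions.

- $L_e$ has $\theta=e$. A register $j<m$ has $L_0,L_2,\dots,L_K$. Register $m$ has $L_0,L_3,\dots,L_K$. Register $m+1$ has only $L_0$.
- For $1\le i\le m-1$, register $i+2$ has $F_e$ for all $1\le e\le K$ with $e\equiv0$ or $1\pmod 6$. Its function is
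$$\theta=M(e-y_i)+K+1-y_{i+1}\quad\text{if }i\le m-2,\qquad \theta=e\quad\text{if }i=m-1.$$
- Every register $j\ge2$ has $Z$ and $Z'$, with $\theta_Z=K(3z-1)$ and $\theta_{Z'}=6K(z-1)$. Here $z$ is the signal to which the register *listens*: $z_{j-1}$ if $j\le m$, and $z_{m-2}$ if $j=m+1$.

Take $w_j=M^{-2j/3}$ for $j\le m$, and $w_{m+1}=w_{m-1}$. Every term in (1) is then $O(M^{-1/3})$, so (1) holds for large $M$.

**Ranks.** In every register, $Z$, $Z'$ and $L_0$ have ranks $1$, $2$ and $3$. The other instructions receive the ranks $4,5,\dots$ in the following order. First comes *level* $m$, which consists of $L_3,L_6,\dots,L_K$ of register $m$. Then come the levels $i=m-1,m-2,\dots,1$. Level $i$ lists, for $x=0,6,\dots,K-6$ in turn,
$$F_{x+1},\quad L_{x+2},\quad L_{x+4},\quad L_{x+6},\quad F_{x+6},$$
where the $L$'s belong to register $i$ and the $F$'s to register $i+2$. Within one register, the order is thus $Z$, $Z'$, the $L$'s by increasing index, and the $F$'s by increasing index.

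**Words.** The entries at time $-1$ are $L_0$ in register $1$, $L_K$ in registers $2,\dots,m$, and $F_K$ in register $m+1$. The remaining entries are written by $\mathrm{Run}(1)$, defined as follows. A register for which no entry is specified repeats its previous entry.

- $\mathrm{Run}(m)$ lasts $2q$ time units, during which register $m$ writes $L_3,L_6,\dots,L_K$.
- For $i<m$, $\mathrm{Run}(i)$ executes $\mathrm{Carry}(i,x)$ followed by $\mathrm{Run}(i+1)$, for each $x=0,6,\dots,K-6$.
- $\mathrm{Carry}(i,x)$ lasts six time units $\tau=0,\dots,5$ and is given by Table 1. Its *reset registers* are those that listen to $z_i$: register $i+1$, and also register $m+1$ if $i=m-2$.

| $\tau$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| register $i$ | $L_x$ | $L_{x+2}$ | $L_{x+4}$ | $L_{x+6}$ | $L_{x+6}$ | $L_{x+6}$ |
| reset registers | repeat | repeat | $Z$ | $Z'$ | $Z$ | $L_0$ |
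| register $i+2$ | $F_{x+1}$ | $F_{x+6}$ | $F_{x+6}$ | $F_{x+6}$ | $F_{x+6}$ | $F_{x+6}$ |

*Table 1: The entries written by $\mathrm{Carry}(i,x)$.*

$\mathrm{Run}(m)$ is executed $q^{m-1}$ times, so the length is at least $2q^m$.

All blocks have even length, so $\tau\equiv t\pmod 2$. Hence $Z$, $F_{x+1}$ and $L_{x+4}$ occur only at even times, while $Z'$ and $L_{x+2}$ occur only at odd times. At each parity a register has at most $2q+1$ instructions $L$, at most $2q$ instructions $F$, and at most one of $Z,Z'$. The width is therefore at most $4q+2$.

$\mathrm{Run}(i)$ leaves the registers $j<i$ unchanged. It ends with $L_K$ in registers $i,\dots,m$ and, if $i<m$, with $F_K$ in register $m+1$. By induction, the last entries before $\mathrm{Carry}(i,x)$ are:

- in a register $j<i$, some $L_{e_j}$ with $e_j\in\{6,12,\dots,K\}$;
- in register $i$, $L_x$;
- in register $i+1$, $F_{e_{i-1}}$ if $x=0$ and $i\ge2$, and $L_K$ otherwise;
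- in registers $i+2,\dots,m$, $L_K$;
- in register $m+1$, $F_K$ if $i\le m-2$, and $F_x$ if $i=m-1$ (read $L_0$ when $x=0$).

**Values during a carry.** Table 2 follows from this list, as we now explain.

| $\tau$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| moving registers | $i+2$ | $i,\ i+2$ | $i$, reset | $i$, reset | reset | reset |
| $Y_i$ | $x$ | $x$ | $x+2$ | $x+4$ | $x+6$ | $x+6$ |
| $z_i$ | $0$ | $1$ | $4$ | $2$ | $0$ | $0$ |
| $\theta_Z$ | $-K$ | $2K$ | $11K$ | $5K$ | $-K$ | $-K$ |
| $\theta_{Z'}$ | $-6K$ | $0$ | $18K$ | $6K$ | $-6K$ | $-6K$ |

*Table 2: Values at $Y$. The last three rows hold up to $o(1)$, and the last two refer to the reset registers.*

For $\tau\le1$, a reset register has $Y_j=K$, unless it is register $i+1$ and holds $F_{e_{i-1}}$. In that case $Y_{i-1}=e_{i-1}$ and $Y_i=0$, so $Y_{i+1}=K+1$. For $\tau\ge2$, the dominant instruction of a reset register is $Z$.

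At $\tau=0$, the previous entry of register $i+2$ is still dominant, so $z_i=o(1)$. Afterwards the dominant instruction is $F_e$, with $e=x+1$ at $\tau=1$ and $e=x+6$ later. If $i=m-1$, this gives $z_i=e-Y_i$. If $i\le m-2$, it gives
$$z_i=e-Y_i+\frac{K+1-Y_{i+1}}{M},$$
where $Y_{i+1}$ is $K$, $K+1$ or $K(3z_i-1)$. So $z_i=e-Y_i+o(1)$, which establishes the table.

We record two consequences.

- **(V1)** If $i\le m-2$, then $Y_{i+2}=K$ at $\tau=0$ and $Y_{i+2}>K$ afterwards. Indeed, $Y_{i+2}=Mz_i$ is of order $M$ for $\tau=1,2,3$. For $\tau=4,5$ it equals $K+1-Y_{i+1}=2K+1+o(1)$.
- **(V2)** Every signal other than $z_i$ is at most $o(1)$. For $z_l$ with $l\le m-2$, this holds because all coordinates of $Y$ except $Y_{i+2}$ are $O(1)$. For $z_{m-1}$, either $Y_{m+1}=K\le Y_{m-1}$, or $i=m-2$ and $\tau\ge2$. In the latter case $Y_{m+1}=Y_{m-1}=\theta_Z$.

**Conditions (S1) and (S3) during a carry.** Some register is always moving. Condition (S1) is clear for a move from one $L$ to the next, or from one $F$ to the next. At $\tau=0$, the fresh instruction $F_{x+1}$ has $\theta\ge M>K$ if $i\le m-2$, and $\theta=x+1>x$ if $i=m-1$. In a reset register, the comparisons for $\tau=2,3,4,5$ are, up to $o(1)$,
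$$11K>K+1,\qquad 6K>5K,\qquad -K>-6K,\qquad 0>-K.$$

For (S3), register $i+2$ has $h_{i+2}=\ell$ at $\tau=0$, and register $i$ has $h_i=\ell$ at $\tau=1$. Every other dominant stale instruction of a moving register is $F_{x+1}$, $L_{x+2}$, $L_{x+4}$ or $Z$. Each of these occurs at only one parity, so it is unavailable when it is stale.

**Condition (S2) during a carry.** We start with $Z$ and $Z'$. A register that is not being reset has $Y_j\ge0$, while both functions are negative by (V2). In a reset register:

- at $\tau=0$, both functions are negative and $Y_j\ge K$;
- at $\tau=1$, $Z$ is unavailable and $\theta_{Z'}=o(1)<K$;
- at $\tau=2$, $Z$ is held and $Z'$ is unavailable;
- at $\tau=3,4$, both are held;
- at $\tau=5$, $Z$ is held and $\theta_{Z'}<\theta_Z=Y_j$.

Next let $c$ be an instruction $L$ or $F$ that is not held and has $\rho(c)\le h_j$. We distinguish cases by the dominant instruction of its register.

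- *It is an $L$.* Then $c$ is an $L$ of smaller index, with one exception. At $\tau=0$, in register $i+2\le m$, $c$ may be $F_e$ with $e\le x$. Then $\theta_c\le K+1-Y_{i+1}\le1<K$.
- *It is an $F$.* The $F$'s of smaller index have smaller $\theta$. So do the $L$'s, since $Y_j>K$ if $j\le m$ and $Y_j>0$ if $j=m+1$.
- *It is $Z$.* Such a $c$ exists only at $\tau=2$, where $\theta_c\le K+1<Y_j$.

It remains to treat $h_j<\rho(c)\le\ell$, which can happen only in a resting register. For $\tau\ge3$ we have $\ell\le3$, and there is no such $c$. For $\tau\le2$, $\ell$ is at most the rank of $L_{x+4}$ in register $i$. This excludes most registers.

- The registers $j<i$, and register $i+2$ at $\tau=2$, have $h_j>\ell$.
- Register $i$ rests only at $\tau=0$, when its next instruction $L_{x+2}$ has rank above $\ell$.
- Register $i+1$ holds $L_K$ or an $F$, and its $F$'s, if any, have level $i-1$ and hence rank above $\ell$.
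- If $i\le m-2$, a resting register $m+1$ holds its instruction of largest rank.

Only the $F$'s of the registers $i+2<j\le m$ are left. There $Y_j=K$, and $Y_{j-2},Y_{j-1}\ge K$ for $\tau\le2$. Since $e\le K$, we get $\theta_{F_e}\le1<Y_j$.

**Conditions (S1)–(S3) during $\mathrm{Run}(m)$.** Register $m$ is the only moving register, and it moves from one $L$ to the next. This gives (S1) and (S3). All other registers hold instructions of larger rank, so $H_j=h_j$ for all $j$. All signals are $o(1)$, because $Y=O(1)$ and $Y_{m+1}=Y_{m-1}$. So $\theta_Z$ and $\theta_{Z'}$ are negative, whereas $Y_j\geq0$. The other instructions concerned by (S2) are constants smaller than $Y_j$.

**Condition (S4).** We go through the possible next entries $c$.

- If a resting register repeats its entry, then $c=a_j(t-1)$.
- A moving register repeats its fresh entry only when its stale entry is dominant. Then $\theta_c(Y)>Y_j$ by (S1).
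- After $\tau=1$, a reset register writes $Z$, and $\theta_Z=2K+o(1)>K+1$. After $\tau=2$ it writes $Z'$, and $\theta_{Z'}>\theta_Z=Y_j$. After $\tau=3$ it writes $Z=a_j(t-1)$.
- In every other case $\rho(c)>h_j$, which suffices if the register is moving. If it is resting, there are two possibilities. Either $c=L_{x+2}$ and $\ell=\rho(F_{x+1})<\rho(c)$, or $c=F_{x+1}$ opens a carry. In the second case the current time ends a carry or a $\mathrm{Run}(m)$, so $\ell$ is $3$ or a rank of level $m$. Again $\ell<\rho(c)$.

**Conclusion.** For large $M$ we have a schedule. Apply Proposition 3 with $q=\lfloor(k-2)/4\rfloor$ for (a), and with $q=\lfloor(k-4)/8\rfloor$ for (b). This gives at least $2q^m-1\ge q^m$ steps.

Pad the action sets to size $k$ with actions of very negative reward. If $n$ is odd, add an isolated absorbing state that starts with its unique best action. Finally, for $a\ne\pi(s)$, the advantage $g_{s,a}(v^\pi)$ is a nonzero linear function of the rewards. A small generic change of the rewards therefore makes the MDP nondegenerate. ∎

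The probabilities in this construction are extremely small. Theorem 1, like the upper bound of [HGDJ14], is a statement about $n$ and $k$, and we make no claim in terms of the encoding length.

## 5 The exponent is tight

The upper bound follows the counting and jumping scheme of [MS99, HGDJ14]. Taraviya and Kalyanakrishnan [TK19] refined that scheme to obtain a bound of the same order as ours for randomized PI, and the argument below is an adaptation of their approach.

Let $A_s(\pi)$ be the set of improving actions of state $s$ at $\pi$. Put
$$\alpha(\pi)=\big(|A_s(\pi)|\big)_s,\qquad \beta(\pi)=\prod_s\max\big(1,|A_s(\pi)|\big).$$
A non-optimal policy has exactly $\beta(\pi)$ greedy successors. The next lemma is known in essence; see [GMR08] for grid orientations and [TK19] for MDPs.

**Lemma 1.** *If $\alpha(\pi)=\alpha(\pi')$, then $v^\pi=v^{\pi'}$. If the MDP is also nondegenerate, then $\pi=\pi'$.*

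*Proof.* For each $s$, the set $A_s(\pi')\cup\{\pi'(s)\}$ is larger than $A_s(\pi)$. Choose $\pi''(s)$ in the first set and outside the second. Proposition 1 gives $\pi'\preceq\pi''\preceq\pi$. By symmetry $\pi\preceq\pi'$, so the three values are equal. In a nondegenerate MDP, the strict cases of Proposition 1 force $\pi'=\pi''=\pi$. ∎

Any set $\Pi$ of policies with distinct vectors $\alpha$ satisfies
$$\sum_{\pi\in\Pi}\frac1{\beta(\pi)}\le\Big(1+\sum_{e=1}^{k-1}\frac1e\Big)^n\le(2+\ln k)^n.\tag{5}$$

**Theorem 2.** *On every discounted MDP with $n$ states and $k$ actions per state, Best-Greedy PI and Best-Switch PI take at most $\big(k(2+\ln k)\big)^{n/2}$ steps.*

*Proof.* Let $\pi_0\prec\dots\prec\pi_T$ be a run of either rule. Every greedy successor $\pi$ of $\pi_t$ satisfies $\pi_t\prec\pi\preceq\pi_{t+1}$. These sets of successors are therefore disjoint, and $\sum_{t<T}\beta(\pi_t)\le k^n$. By Lemma 1, inequality (5) applies to the run. The Cauchy–Schwarz inequality gives
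$$T^2\le\sum_{t<T}\beta(\pi_t)\cdot\sum_{t<T}\frac1{\beta(\pi_t)}\le k^n(2+\ln k)^n.\qquad∎$$

Together, Theorems 1 and 2 give the following answer to Problem 1.

**Corollary 1.** *For either rule, the largest number of steps over all discounted MDPs, with unrestricted discount factor, is $k^{(1/2+o(1))n}$ as $\min(n,k)\to\infty$. For fixed $n\ge8$ and $k\to\infty$, it lies between $\Omega(k^{\lfloor n/2\rfloor-1})$ and $k^{n/2+o(1)}$.*

## 6 Alternative ways of choosing the switches

Theorem 1 concerns rules that optimize each step, and it does not extend to all rules. A randomized single-switch rule needs only $O((2+\ln(k-1))^n)$ steps in expectation [KMG16]. A rule that knows an optimal policy, and may leave improvable states alone, needs at most $n$ steps. This observation is due to Vöge; see [Fri11, Lemma 4.3].

Vöge's argument does not apply to Greedy PI, which must abandon an optimal action whenever another action looks better. Still, the shortest PI-sequence can be bounded without reference to $k$.

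**Theorem 3.** *There is an absolute constant $C$ with the following property. In every nondegenerate discounted MDP with $n$ states and any finite number of actions, and from every initial policy, some PI-sequence reaches the optimal policy within $(Cn\ln 2n)^n$ steps.*

*Proof.* Let $b=\lceil C_0\,n\ln 2n\rceil$, $J=2b^n$, $B=2nb$ and $\kappa=(B+1)J$. Since $\ln\kappa\le\ln(6n)+(n+1)\ln b$, a large absolute constant $C_0$ ensures that $2+\ln\kappa\le b$. We show that $JB=4nb^{n+1}$ steps suffice, which is a bound of the stated form.

Let $\mathcal R_t$ be the set of policies reachable in exactly $t$ greedy steps. Suppose that none of $\mathcal R_0,\dots,\mathcal R_{JB}$ contains the optimal policy. Let $\Phi(\pi)=\sum_sv^\pi(s)$, and let $\Phi_t$ be the maximum of $\Phi$ on $\mathcal R_t$. Then $\Phi_0<\dots<\Phi_{JB}$.

For $0\le i<J$, choose $\xi_i\in\mathcal R_{iB}$ with $\Phi(\xi_i)=\Phi_{iB}$. Let $\Gamma$ be the sub-MDP formed by the actions of these $J$ policies, and write $\beta_\Gamma$ for $\beta$ computed in $\Gamma$. Repeat the following round $B$ times.

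1. For every $i$ and every state that is improvable at $\xi_i$, add one improving action to $\Gamma$. The greedy successors of $\xi_i$ in $\Gamma$ are now greedy successors in the whole MDP.
2. Replace each $\xi_i$ by a greedy successor $\xi_i'$ in $\Gamma$ that maximizes $\beta_\Gamma$.

Throughout, $\Gamma$ is nondegenerate and has at most $\kappa$ actions per state. In any round, the greedy successors of $\xi_i$ lie in some $\mathcal R_t$ with $iB<t\le(i+1)B$, and their values of $\Phi$ lie in $(\Phi_{iB},\Phi_{(i+1)B}]$. So different indices $i$ have disjoint sets of greedy successors. Lemma 1 and (5), applied to $\Gamma$, give
$$\sum_i\frac{\beta_\Gamma(\xi_i)}{\beta_\Gamma(\xi_i')}\le\sum_{\pi\text{ in }\Gamma}\frac1{\beta_\Gamma(\pi)}\le b^n=\frac J2 .$$

By the inequality of arithmetic and geometric means, each round at least doubles the geometric mean of the numbers $\beta_\Gamma(\xi_i)$. Adding actions to $\Gamma$ cannot decrease this mean. After $B$ rounds it is at least $2^{2nb}$. This is impossible, because $\beta_\Gamma\le\kappa^n\le e^{nb}$. ∎

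In particular, for fixed $n$, the MDPs of Theorem 1(b) have PI-sequences of bounded length to the optimum. From the same initial policy, the sequence that takes the best greedy step each time has length $\Omega(k^{\lfloor n/2\rfloor-1})$. The bound of Theorem 3 cannot be made smaller than exponential in $n$, since it can be tested on two-action MDPs, where the greedy run is unique, provided that the exponential runs known there [ZY26] can be made nondegenerate. We have not checked this, and we do not know whether $2^{O(n)}$ steps always suffice.

## 7 Summary

Theorems 1 and 2 determine how far the bound of [HGDJ14] can be improved by making the best switches at every step. On discounted MDPs with unrestricted discount factor, the worst case is $k^{(1/2+o(1))n}$ as $n$ and $k$ both grow, whether or not the steps must be greedy. Theorem 3 shows that on nondegenerate MDPs, choosing the whole greedy run optimally removes the dependence on $k$. Our lower bounds need $k\ge6$ for Best-Switch PI and $k\ge12$ for Best-Greedy PI, so they leave the two-action case untouched.

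## References

[ACD+20] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

[Fea10] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010. arXiv:1003.3418.

[Fri11] O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science*, 7(3), 2011. arXiv:1106.0778.

[GMR08] B. Gärtner, W. D. Morris and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51, 2008.

[HDJ12] R. Hollanders, J.-C. Delvenne and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. *IEEE CDC*, 2012.

[HGDJ14] R. Hollanders, B. Gerencsér, J.-C. Delvenne and R. M. Jungers. Improved bound on the worst case complexity of Policy Iteration. arXiv:1410.7583, 2014.

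[KMG16] S. Kalyanakrishnan, N. Misra and A. Gopalan. Randomised procedures for initialising and switching actions in policy iteration. *AAAI*, 2016.

[MS99] Y. Mansour and S. Singh. On the complexity of policy iteration. *UAI*, 1999. arXiv:1301.6718.

[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Sch08] S. Schewe. An optimal strategy improvement algorithm for solving parity and payoff games. *CSL*, 2008.

[TK19] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. *UAI*, 2019. PMLR 115:519–529.

[ZY26] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
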